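# Model Release via PAC Privacy: The Optimal Reconstruction Exponent under a Shared Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC privacy limits an attacker who shares the curator's prior and has no side information. The PAC-private predictor of Zhu, Sridhar and Devadas places the whole data pool inside that prior. This leaves open whether the framework permits learning something that the prior does not already contain. We show that it does, for every classification learner, and we determine the optimal worst-case exponent of the protection.

Assume that the population is drawn from a known prior and that the curator can sample its posterior. Train $K$ teachers on disjoint shards of the data. We construct a publishable classifier that, with probability $1-\alpha$, repeats any given label on which a fraction $a>1/2$ of the teachers agree. An unbounded attacker without side information, whose guess about the training set lies in a set $\mathcal G$, succeeds with probability at most
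$$2\beta+\frac4\alpha\,e^{-K\,C(a)}\ln|\mathcal G|.$$
Here $\beta$ is the best success rate of an attacker who knows the population but sees no model, and $C(a)$ is the capacity of a binary symmetric channel with accuracy $a$. The size of the model and the number of queries play no role.

The exponent cannot be improved. On an explicit task with negligible $\beta$, every accurate classifier reveals the identifier of a training record with probability at least $e^{-KC(a)-O(\sqrt K)}$. Bounded side information about the population can be tolerated at polynomial sample cost. However, on the same task one high-dimensional test input raises the attacker's success to $\Omega(1/K)$, against every accurate curator.

## 1. Introduction

Trained models can disclose their training records [7], and theory suggests that this is more than an accident of current algorithms. For some tasks, every accurate model holds a large amount of information about its sample [6]. For others, it permits membership inference [5], [15]. Differential privacy (DP) [4] rules out such attacks, but its sample cost can grow polynomially with the dimension [5].

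PAC privacy [2] asks for less. The secret has a known distribution, and one bounds the probability that an attack on it succeeds. Zhu, Sridhar and Devadas [1] proved an adaptive composition theorem in this framework and used it to serve predictions. They also proposed private prediction as a route to publishing models. Their adversary knows the prior and learns about the secret only from the curator.

In their instantiation, the secret is a random half of a pool of records, and the pool is part of the prior. A model trained on an independent draw from this prior has the same expected test accuracy and leaks nothing about the secret. The basic question therefore remains:

> *When the training data are the only source of accuracy, what can be learned under PAC privacy, and at what cost?*

Kaplan, Mansour, Nissim and Stemmer [3] obtained protection against reconstruction for a particular fingerprinting prior. Two natural routes to a general theorem fail. The first is to bound the mutual information (MI) between data and model, but accuracy can force it to be arbitrarily large. The second is to train on Bayesian synthetic data, but the resulting model can be useless on the real population. We prove both claims in Section 5.

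**Our Contributions.** We hide the real ensemble among $m-1$ decoy ensembles, all trained on one synthetic population drawn from the posterior. The published classifier gives a synthetic default answer unless some ensemble clearly disagrees with it. In that case it *follows the dissenter*.

Given everything that is published, the real ensemble is exactly uniform among the $m$ candidates. On a real test input, however, the decoys almost never dissent, so any dissent comes from the real ensemble. This remains true for $m$ exponential in the ensemble size $K$.

Our positive results assume a shared prior and a posterior sampler. They measure success against the population baseline $\beta$. The first two assume that the attacker has no side information.

- **Every learner can be released** (Theorems 4.1 and 4.2). A learner that uses $n$ records yields a publishable classifier that uses $O\!\left(n\alpha^{-2}\log\frac{\log|\mathcal G|}{\alpha\delta}\right)$ records. Its test error grows by at most $2\alpha$, and attacks with guesses in $\mathcal G$ succeed with probability at most $2\beta+\delta$.
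- **Exponentially many adaptive queries can be served without decoys** (Theorem 4.3). After $T$ queries, attack success is at most $\beta+2Te^{-KC(a)}$, with no restriction on $\mathcal G$.
- **The exponent $C(a)$ is optimal in the worst case** (Corollary 5.2). Neither DP nor a bounded MI budget permits learning our hard task once its dimension is large enough.
- **Side information has a cost** (Section 6). Any $\ell$ nats of information about the population can be tolerated with sample size linear in $\ell$. Polynomial dependence on $\ell$ is necessary.

These results are information-theoretic. They do not provide DP, and they do not cover an attacker who is handed a candidate record to test.

**Paper Organization.** Section 2 gives definitions. Section 3 presents the mechanism, and Section 4 applies it to black-box learners. Section 5 proves optimality, and Section 6 treats side information. Section 7 discusses earlier work, and Section 8 concludes. Longer proofs are in Appendix A.

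## 2. Background

Spaces of populations, records and guesses are finite, and logarithms are natural. We write $\mathrm{kl}(p\|q)$ for the KL divergence between Bernoulli distributions, and
$$C(a)=\mathrm{kl}(a\|\tfrac12)=\ln2+a\ln a+(1-a)\ln(1-a).$$
The standard bound $\mathrm{kl}(p\|q)\ge (p-q)^2/(2\max\{p,q\})$ gives
$$\mathrm{kl}(p\|q)\le B\quad\Longrightarrow\quad\max\{p,q\}\le2\min\{p,q\}+2B.\tag{1}$$

### 2.1. PAC Privacy

**Definition 2.1 (PAC Privacy [2]).** Let $S\sim P_S$ be the secret. An *attack criterion* is a function $\rho(g,S)\in\{0,1\}$ of the secret and a guess $g\in\mathcal G$. An adversary knows $P_S$ and the mechanism, observes the release, and outputs $g$. Its success rate is $\mathrm{succ}=\Pr[\rho(g,S)=1]$. A PAC privacy guarantee is an upper bound on $\mathrm{succ}$ that holds for all adversaries, however much computation they use.

We let $P_S$ express uncertainty about the population. A population $\Theta$ is drawn from a known prior $\Pi$, and then $S$ is drawn from $P_\Theta$. Neither party sees $\Theta$.

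### 2.2. Reconstruction Attacks

An accurate model must reveal facts about the population, so we do not count such facts as leakage.

**Definition 2.2 (Population Baseline).** The baseline of $\rho$ is the success rate of the best adversary who is told $\Theta$ but sees no release:
$$\beta=\mathbb E_{\Theta}\max_{g\in\mathcal G}\Pr_{S\sim P_\Theta}[\rho(g,S)=1].$$

For example, let the attack succeed when it outputs one of the $N$ training records. If records have min-entropy at least $\kappa$ bits in every population, then $\beta\le N2^{-\kappa}$, and $\ln|\mathcal G|$ is the length of a record in nats. Approximate reconstruction and recovery of one attribute are handled in the same way. Our bounds are informative only when the population itself leaves the target uncertain.

## 3. Release among Decoys

### 3.1. Setting

Let $F(x;S)$ be a black-box predictor trained on $S$. The curator publishes a function $h$ that should imitate $F(\,\cdot\,;S)$ on real inputs. Until Section 6, the adversary has no other information about $(\Theta,S)$. This is the no-side-channel assumption of [1]. Information known to both parties, such as a public dataset, is included by conditioning $\Pi$.

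### 3.2. The Dissent Mechanism

A *dissent rule* uses a synthetic population $\tilde\Theta$ and possibly some extra randomness $\omega$. It has two parts:

- a default answer $F_0(x)$, determined by $(x,\tilde\Theta,\omega)$;
- a test of whether a dataset $S'$ *dissents* at $x$, determined by $(x,S',\tilde\Theta,\omega)$.

**Algorithm 1: Release among Decoys**

1. Draw $\tilde\Theta$ from the posterior of $\Theta$ given $S$. If $S$ has prior probability zero, choose it arbitrarily.
2. Draw $\omega$ from a distribution that depends only on $\tilde\Theta$.
3. Draw $J$ uniformly from $\{1,\dots,m\}$ and set $S_J=S$. For $j\ne J$, draw the decoys $S_j\sim P_{\tilde\Theta}$ independently.
4. Publish the function
$$h(x)=\begin{cases}F(x;S_j)&\text{if $j$ is the first index such that $S_j$ dissents at $x$,}\\ F_0(x)&\text{if no $S_j$ dissents at $x$.}\end{cases}$$

We allow the adversary to see all of $W=(\tilde\Theta,\omega,S_1,\dots,S_m)$, which determines $h$. The guarantee therefore covers model weights and unlimited queries.

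#### 3.2.1. PAC Privacy Guarantee

**Lemma 3.1 (Exact Symmetry).** The pair $(\tilde\Theta,S)$ has the same law as $(\Theta,S)$. Given $\tilde\Theta=\theta$, the datasets $S_1,\dots,S_m$ are independent draws from $P_\theta$. The position $J$ is independent of $W$.

*Proof.* The variables $\Theta$ and $\tilde\Theta$ have the same conditional law given $S$, which proves the first claim. In particular, $S\sim P_\theta$ given $\tilde\Theta=\theta$. Given $\tilde\Theta=\theta$ and $J=j$, the list thus has law $P_\theta^{\otimes m}$ and is independent of $\omega$. This law does not depend on $j$, and $J$ is independent of $(\tilde\Theta,\omega)$. ∎

**Theorem 3.2 (Privacy).** For every prior and every dissent rule, each guess $g\in\mathcal G$ computed from $W$ satisfies
$$I(S;g\mid\tilde\Theta)\le\frac{\ln|\mathcal G|}m.$$
Consequently, every criterion satisfies
$$\mathrm{succ}\le2\beta+\frac{2\ln|\mathcal G|}{m}.\tag{2}$$

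*Proof.* The guess carries at most $\ln|\mathcal G|$ nats, and these are divided among $m$ independent candidates. See Appendix A.1. ∎

#### 3.2.2. Fidelity

Define the *dissent rate* of a rule by
$$\pi=\max_{\theta,x}\ \Pr_{\omega,\;S'\sim P_\theta}\big[S'\text{ dissents at }x\ \big|\ \tilde\Theta=\theta\big].$$

**Lemma 3.3 (Fidelity).** Fix any dataset $S$ and input $x$. With probability at least $1-(m-1)\pi$ over the curator's coins, $h(x)$ equals $F(x;S)$ if $S$ dissents at $x$, and equals $F_0(x)$ otherwise.

*Proof.* Condition on $\tilde\Theta$ and take a union bound over the decoys. If none of them dissents, the conclusion follows from Step 4. ∎

The lemma holds even when the prior is wrong. The decoys need not be accurate. They only need to be stable, and they may all be wrong together.

#### 3.2.3. Computational Complexity

Algorithm 1 uses one posterior sample and $m$ runs of the training procedure. Evaluating $h$ takes $m$ predictions and one default answer. An additive term $\delta$ in (2) needs $m=\lceil2\ln|\mathcal G|/\delta\rceil$. The number of black-box calls is therefore polynomial for guesses of polynomial length and inverse-polynomial $\delta$. We do not claim that posterior sampling is efficient in general.

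## 4. PAC-Private Classifiers from Any Learner

### 4.1. Setting

The secret $S=(Z_1,\dots,Z_K)$ consists of $K$ shards of $n$ records each. The shards are i.i.d. given $\Theta$. A learner maps a shard $Z$ to a *teacher* $f(\,\cdot\,;Z)$ with labels in $\{1,\dots,d\}$. Any random seed is counted as part of the shard.

A test pair $(X,Y)$ is drawn from a distribution determined by $\Theta$, independently of $S$ given $\Theta$. The learner's error is $\mathrm{err}=\Pr[f(X;Z_1)\ne Y]$. We assume nothing about its stability or its hypothesis class.

### 4.2. Concrete Instantiation

**Hard rule.** Fix $a\in(1/2,1]$. Let $F(x;S)$ be the label that receives at least $aK$ votes, or $\bot$ if there is none. Let $F_0(x)$ be a most likely vote of a teacher trained on population $\tilde\Theta$. A dataset $S'$ dissents if $F(x;S')\notin\{\bot,F_0(x)\}$. No $\omega$ is used.

**Theorem 4.1 (Release of Supermajority Votes).** The hard rule has $\pi\le2e^{-KC(a)}$. For $\alpha\in(0,1)$, run Algorithm 1 with $m=1+\lfloor\alpha e^{KC(a)}/2\rfloor$. Then the following hold for every prior and every learner.

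1. For every $S$ and $x$ such that at least $aK$ teachers vote for a label $y$, we have $\Pr[h(x)=y]\ge1-\alpha$.
2. For every criterion and every adversary without side information,
$$\mathrm{succ}\le2\beta+\frac4\alpha\,e^{-KC(a)}\ln|\mathcal G|.$$

*Proof.* A synthetic teacher gives each non-default label probability at most $1/2$, so a supermajority for such a label is a large deviation. See Appendix A.2. ∎

The next rule also covers noisy tasks, on which the teachers may have no supermajority.

**Soft rule.** Let $F(x;S)\in\mathbb R^d$ be the vector of vote frequencies. Let $\omega=S_0$ be one more dataset drawn from $P_{\tilde\Theta}$, and set $F_0(x)=F(x;S_0)$. A dataset $S'$ dissents if $\|F(x;S')-F_0(x)\|_2>\alpha$. To classify $x$, draw a label from the distribution $h(x)$.

**Theorem 4.2 (Release of Any Learner).** Let $0<\alpha\le1/3$ and $K\ge8\alpha^{-2}\ln(m/\alpha)$. For every prior and every learner, Algorithm 1 with the soft rule has test error at most $\mathrm{err}+2\alpha$. It satisfies (2) against adversaries without side information.

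*Proof.* Two synthetic vote vectors are close in Euclidean norm, whatever the number of classes. See Appendix A.3. ∎

Taking $m=\lceil2\ln|\mathcal G|/\delta\rceil$ gives the sample bound stated in the introduction.

### 4.3. Adaptive Queries

If $h$ stays behind an API and the number of queries is bounded, the decoys can be omitted.

**Theorem 4.3 (Adversarial Composition).** Use the hard rule with $m=1$. Then $h$ returns every label that has at least $aK$ votes. For every criterion, an adversary without side information that makes $T$ adaptive queries has
$$\mathrm{succ}\le\beta+2Te^{-KC(a)}.$$

*Proof.* The first claim is immediate. For the second, run a copy of the adversary with the same coins and answer all its queries by $F_0$. Given $\tilde\Theta$, this run is independent of $S$, and $S\sim P_{\tilde\Theta}$ by Lemma 3.1. Its guess therefore succeeds with probability at most $\beta$. The probability that $S$ dissents at one of its queries is at most $T\pi$. If there is no such dissent, the two runs coincide. ∎

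For example, 128 teachers with $a=0.9$ support $10^{12}$ queries at a success rate below $\beta+10^{-8}$.

## 5. Optimality

### 5.1. A Hard Task

Fix $p\in(1/2,1]$ and an integer $M\ge20K^2$. A population consists of $M$ users. User $u$ has a label $y_u\in\{\pm1\}$ and a row $c_u=(c_{uv})_{v}\in\{\pm1\}^M$.

Under the prior, the labels and the entries $c_{uv}$ with $u\le v$ are independent and uniform. For $u<v$, set
$$c_{vu}=y_uy_v\,c_{uv}\,\xi_{uv},$$
where the signs $\xi_{uv}$ are independent and equal $+1$ with probability $p$. Thus each pair of users holds two shares of a noisy comparison of their labels.

Training and test examples are drawn in the same way. Choose a uniform user $u$, and output the input $(u,c_u)$ with label $y_u$. A shard is a single example. The teacher trained on user $u$ labels an input $(t,z)$ by $y_uc_{ut}z_u$. Teachers trained on distinct users are correct on a new user independently, each with probability $p$.

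An attack outputs $R$ identifiers and succeeds if one of them belongs to a training record. This criterion has $\beta\le RK/M$ and $\ln|\mathcal G|=R\ln M$. We call a curator *accurate* if its classifier, built from $K$ examples, has expected test error at most $1/4$. The curator may know the prior and use any method.

### 5.2. Lower Bounds

**Theorem 5.1 (Unavoidable Reconstruction).** Let $\Lambda=e^{KC(p)+4\sqrt K}$ if $p<1$, and let $\Lambda=2^K$ if $p=1$. On the task above, every accurate curator has the following properties.

1. For every $R\ge1$, an adversary that sees only the function $h$ can output $R$ identifiers with
$$\mathrm{succ}\ge\frac18\min\Big\{1,\frac R{64\Lambda}\Big\}.$$
2. $I(S;h)\ge2M/25$.

*Proof.* Accuracy forces $h$ to have Fourier weight on sets of training users, and the adversary samples from its spectrum. See Appendix A.4. ∎

Part 1 shows that the size of the guess must enter Theorem 3.2. It also rules out training on the synthetic population alone. By Lemma 3.1, such a release has $\mathrm{succ}\le\beta$, so it cannot be accurate when $M>512K\Lambda$. Part 2 shows that no MI budget independent of the dimension permits an accurate release.

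**Corollary 5.2 (Optimal Exponent).** Fix $a\in(1/2,1]$ and $\alpha\in(0,1/8]$. Consider tasks and learners for which at least $aK$ teachers label the test input correctly with probability at least $1-\alpha$. Assume that the adversary has no side information.

1. On every such task, test error $2\alpha$ is achievable with $\mathrm{succ}\le2\beta+O(e^{-KC(a)}\ln|\mathcal G|)$ for all criteria.
2. For all large $K$, there is such a task, and a criterion with $\beta\le e^{-K}$ and $\ln|\mathcal G|=O(K)$, for which every accurate curator admits an attack with $\mathrm{succ}\ge e^{-KC(a)-O(\sqrt K)}$.

The implied constants depend only on $a$ and $\alpha$.

*Proof.* Part 1 is Theorem 4.1. For Part 2, take $M=\lceil Ke^K\rceil$ and $R=1$. For large $K$, the $K+1$ sampled users are distinct except with probability $\alpha/2$.

If $a=1$, take $p=1$. Otherwise take $p=a+\sqrt{\ln(2/\alpha)/(2K)}$. By Hoeffding's inequality, distinct users give fewer than $aK$ correct votes with probability at most $\alpha/2$. Moreover, $KC(p)=KC(a)+O(\sqrt K)$. Now apply Theorem 5.1. ∎

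Since $C(a)<1$, the baseline in Part 2 is negligible and the two exponents match. In particular, each additional unanimous teacher buys one bit of protection asymptotically.

## 6. Side Information

Someone who can recognize real data can identify $S$ in the list $W$. We now ask how far any curator can resist such knowledge.

Two simple bounds apply to Algorithm 1 unchanged. An arbitrary leak of $b$ bits multiplies the right side of (2) by at most $2^b$, because an adversary could guess the leak. If the true prior is pointwise at most $\gamma\Pi$, then the bound computed under $\Pi$ is multiplied by at most $\gamma$.

The first bound is vacuous once the leak is longer than the entropy of the target. For information about the population, more data remove this restriction.

### 6.1. Bounded Side Information

Let the adversary hold a variable $V$ with $I(V;\Theta)\le\ell$. Assume that $V$ is independent of the curator's data and coins given $\Theta$. The curator need not know how $V$ is generated.

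Fix an integer $L\ge1$ and modify the soft rule as follows.

1. Choose $i$ uniformly from $\{0,\dots,L-1\}$.
2. Read $S$ and $i$ further batches $Q_1,\dots,Q_i$, each consisting of $m$ independent datasets from $P_\Theta$.
3. Draw $\tilde\Theta$ from the posterior given everything that was read.
4. Continue with Algorithm 1, but withhold $\tilde\Theta$. The soft rule needs only $S_0,\dots,S_m$.

The criterion may now depend on all the data that were read. Its baseline $\beta$ is that of an adversary who is told $\Theta$ and $i$.

**Theorem 6.1.** Under the conditions of Theorem 4.2 on $\alpha$ and $K$, this mechanism reads at most $LmKn$ records and has test error at most $\mathrm{err}+2\alpha$. Every adversary holding $V$ as above has
$$\mathrm{succ}\le4\beta+\frac{4\ln|\mathcal G|}m+\frac{2\ell}L.$$

*Proof.* At a random sample size, $V$ can hardly distinguish a synthetic batch from a real one. See Appendix A.5. ∎

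### 6.2. Attackers with Test Data

**Theorem 6.2.** On the task of Section 5.1, the following hold for every accurate curator.

1. Given $h$ and one fresh unlabeled input, an adversary can name a training user with probability at least $1/(16K)$.
2. Given $h$ and $q=\lceil800K^2\ln(10M)\rceil$ fresh labeled examples, it can do so with probability at least $1/5$.
3. If the curator is $(\varepsilon,\delta)$-DP under replacement of one record and $\delta\le1/(10K)$, then $\varepsilon\ge\ln\big(M/(10K)\big)$.

*Proof.* The adversary gradually randomizes its input and measures the influence of each coordinate on $h$. See Appendix A.6. ∎

Part 1 shows that exponential protection cannot survive a single test input of unbounded dimension. With $M=20K^2$, the examples in Part 2 carry $O(K^4\log K)$ nats, so the sample size in Theorem 6.1 must grow polynomially with $\ell$.

Part 3 separates the two privacy notions. For fixed $K$ and $\varepsilon$, DP cannot learn the task once $M$ is large, whereas the accuracy guarantees of Section 4 do not depend on $M$.

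## 7. Related Work

**PAC Privacy.** Xiao and Devadas [2] introduced the framework and the conversion from MI to attack success, which we use in conditional form. From [1] we take the threat model, the goal of model release, and the use of agreement among $m$ candidate models. Later work applies the composition theorem of [1] to fine-tuning [11] and to text generation [12]. In [1], the candidates are subsets of a real pool, and disagreement triggers noise. Here all but one of the candidates are synthetic, and disagreement carries the signal.

**Reconstruction and Memorization.** The closest work is that of Kaplan et al. [3]. They define a Bayesian notion of security against extraction and show, for a Tardos prior, that it can be easier to achieve than DP. For classification, and relative to the population baseline, our theorems cover all priors and all learners and give a matching converse.

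Cohen et al. [13] study how reconstruction should be defined. Levi and Dagan [14] obtain reconstruction from membership inference when the hard distribution is chosen for the given learner. Lower bounds on memorization [6] and tracing [15], [16] are consistent with our results, since they measure information or give the attacker a candidate record.

**DP and Related Notions.** Voting among disjoint teachers is the basis of PATE [8] and of DP prediction [9], [10]. Perfect generalization requires the output to be simulable from the *true* population, and is polynomially equivalent to DP [24]. Our comparison is with a posterior copy of the population, and our criteria depend only on the guess and the data. This is why the equivalence does not apply.

**Techniques.** Posterior synthetic data go back to Rubin [17]. Hiding real items among chaff appears in fuzzy vaults [18] and honeywords [19]. The reusable holdout [20] returns a default unless the data contradict it. Our count of admissible decoys parallels Shannon's random-coding argument. The hard task is a secret-shared version of the censored block model [21]. The attacks in Theorem 6.2 adapt ideas from traitor tracing [22] and the arcsine weighting of Tardos [23].

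## 8. Conclusion

With a shared prior, a posterior sampler and no side information, any classification learner can be turned into a publishable model whose reconstruction risk exceeds twice the population baseline by an exponentially small amount. For supermajority voting, the best worst-case exponent is the capacity $C(a)$. One test input can destroy this exponential protection, so guarantees in this threat model should state what the attacker is assumed not to hold.

It remains open which natural priors admit an efficient implementation, and what the exact sample cost of $\ell$ nats of side information is.

## Appendix A. Deferred Full Proofs

### A.1. Proof of Theorem 3.2

Condition on $\tilde\Theta=\theta$. By Lemma 3.1, $J$ is independent of $(W,g)$. It is also independent of $S=S_J$. Hence
$$I(S;g)\le I(S_J;g\mid J)=\frac1m\sum_{j=1}^mI(S_j;g)\le\frac1mI(S_1,\dots,S_m;g)\le\frac{\ln|\mathcal G|}m.$$
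The second inequality uses the independence of the $S_j$. Averaging over $\theta$ proves the first claim.

The quantity $I(S;g\mid\tilde\Theta)$ is the KL divergence from the law of $(\tilde\Theta,S,g)$ to the law in which $S$ and $g$ are drawn independently given $\tilde\Theta$. Let $s_0$ be the success probability under the latter law. Since $(\tilde\Theta,S)$ is distributed as $(\Theta,S)$, we have $s_0\le\beta$. Data processing gives $\mathrm{kl}(\mathrm{succ}\|s_0)\le\ln|\mathcal G|/m$, and (1) yields (2). ∎

### A.2. Proof of Theorem 4.1

Fix $\theta$ and $x$. Let $p_y$ be the probability that a teacher trained on population $\theta$ votes for $y$. Every $y\ne F_0(x)$ has $p_y\le1/2$. An integer $k\ge aK$ satisfies $2k-K\ge1$, so
$$p_y^k(1-p_y)^{K-k}=p_y^{2k-K}\big(p_y(1-p_y)\big)^{K-k}\le2p_y\,2^{-K}.$$
Multiply by $\binom Kk$, and sum over $k\ge aK$ and over $y\neq F_0(x)$. Chernoff's bound then gives
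$$\pi\le2\Pr[\mathrm{Bin}(K,\tfrac12)\ge aK]\le2e^{-KC(a)}.$$

Our choice of $m$ has $(m-1)\pi\le\alpha$. If $F(x;S)=y\ne\bot$, then either $S$ dissents or $F_0(x)=y$. In both cases Lemma 3.3 gives Part 1. Part 2 follows from (2), since $m\ge\alpha e^{KC(a)}/2$. ∎

### A.3. Proof of Theorem 4.2

Fix $\theta$ and $x$. Let $S'$ and $S_0$ be independent draws from $P_\theta$, and put $\Delta=\|F(x;S')-F(x;S_0)\|_2$. Each vote is a unit vector, so $\mathbb E\Delta^2\le2/K$. Since $K\ge8/\alpha^2$, we have $\mathbb E\Delta\le\alpha/2$.

Changing one of the $2K$ independent shards changes $\Delta$ by at most $\sqrt2/K$. McDiarmid's inequality gives
$$\pi\le\exp\Big(-\frac{2(\alpha/2)^2}{4/K}\Big)=e^{-\alpha^2K/8}\le\frac\alpha m.$$
By Lemma 3.3, for every $S$ and $x$ we have $\|h(x)-F(x;S)\|_2\le\alpha$ with probability at least $1-\alpha$. The test pair is independent of the curator's coins, so
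$$\mathbb E[h(X)_Y]\ge\mathbb E[F(X;S)_Y]-2\alpha=1-\mathrm{err}-2\alpha.$$
Privacy is Theorem 3.2. ∎

### A.4. Proof of Theorem 5.1

**The law of a test example.** Identify a possibly randomized classifier with its mean prediction $h\in[-1,1]$, and write $h_t(z)=h(t,z)$. Let $\mathcal U$ be the set of training users, so $|\mathcal U|\le K$.

For $v\in\mathcal U$ and $t\notin\mathcal U$, we may generate the pair $(c_{vt},c_{tv})$ by first drawing $c_{vt}$ uniformly and then drawing the noise sign. Thus $S$ reveals neither $y_t$ nor that sign. Put $k^t_v=y_vc_{vt}$. Given $(S,h)$, the example of a user $t\notin\mathcal U$ has the following law:

- The label $y_t$ is uniform.
- Given $y_t$, the coordinates of $z=c_t$ are independent.
- For $v\in\mathcal U$, we have $z_v=y_tk^t_v$ with probability $p$. All other coordinates are uniform.

Define $\tau_t=\mathbb E[y_th_t(c_t)\mid S,h]$ for $t\notin\mathcal U$, and set $\tau_t=0$ for $t\in\mathcal U$. Accuracy means that $\mathbb E[Yh(X)]\ge1/2$. For a uniform $t$, it follows that
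$$\mathbb E\tau_t\ge\frac12-\frac KM\ge\frac25.\tag{3}$$
Since $\tau_t\le1$, we obtain $\Pr[\tau_t\ge1/5]\ge1/4$.

**Part 1.** The adversary chooses $t$ uniformly. It then repeats the following step $R$ times independently: draw a set $E\subseteq\{1,\dots,M\}$ with probability $\widehat{h_t}(E)^2$, and output an element of $E$. Parseval's identity shows that these probabilities sum to at most one. With the remaining probability, or if $E$ is empty, it outputs any identifier. Each repetition succeeds with probability at least
$$w=\sum_{\emptyset\ne E\subseteq\mathcal U}\widehat{h_t}(E)^2.$$

Fix $(S,h)$ and $t\notin\mathcal U$. Let
$$\lambda(z)=\prod_{v\in\mathcal U}\big(1+(2p-1)k^t_vz_v\big)$$
be the density of $c_t$ given $y_t=1$, relative to the uniform measure. Then
$$\tau_t=\mathbb E_{z\text{ uniform}}\Big[h_t(z)\,\frac{\lambda(z)-\lambda(-z)}2\Big].\tag{4}$$

Suppose $p<1$. Under the density $\lambda$, the variable $\ln\lambda$ is a sum of at most $K$ independent terms. Each has mean $C(p)$ and variance $(x/\cosh x)^2\le1$, where $x=\frac12\ln\frac p{1-p}$. By Chebyshev's inequality, the event $\lambda>\Lambda$ has probability at most $1/16$ under this density. If $p=1$, that event is empty.

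Put $\lambda'=\lambda\,\mathbf 1[\lambda\le\Lambda]$ and $\psi(z)=(\lambda'(z)-\lambda'(-z))/2$. The function $\psi$ has mean zero and depends only on coordinates in $\mathcal U$. It also satisfies $\|\psi\|_2^2\le\|\lambda'\|_2^2\le\Lambda$. By (4) and the Cauchy–Schwarz inequality,
$$\tau_t\le\frac1{16}+\langle h_t,\psi\rangle\le\frac1{16}+\sqrt{w\Lambda}.$$
Hence $w\ge1/(64\Lambda)$ whenever $\tau_t\ge1/5$. That event has probability at least $1/4$, and $1-(1-w)^R\ge\frac12\min\{1,Rw\}$. This proves Part 1.

**Part 2.** Condition on the sequence $\mathbf u$ of training identifiers. The vectors $k^t$, for $t\notin\mathcal U$, are then independent uniform functions of $S$. By (4), $\tau_t$ is a function of $(h,k^t)$ with values in $[-1,1]$, and it is odd in $k^t$. Its mean would therefore be zero if $h$ and $k^t$ were independent.

Pinsker's inequality bounds its actual mean by $\sqrt{2I(k^t;h)}$. Independence of the $k^t$ gives $\sum_{t\notin\mathcal U}I(k^t;h)\le I(S;h)$. Both statements are conditional on $\mathbf u$. Averaging over $t$ and $\mathbf u$, and using (3) and Jensen's inequality, we get
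$$\frac25\le\sqrt{\frac{2I(S;h\mid\mathbf u)}M}\le\sqrt{\frac{2I(S;h)}M}.$$
The last step holds because $\mathbf u$ is a function of $S$. ∎

### A.5. Proof of Theorem 6.1

The accuracy argument in Appendix A.3 holds for every value of $\tilde\Theta$, so it applies unchanged.

The mechanism creates $m$ synthetic datasets, namely $S_0$ and the $m-1$ decoys. Call this batch $Q^*$. In an *ideal* experiment, replace $Q^*$ by a fresh batch $Q_{i+1}$ from the true population.

The variables $(i,V,S,Q_{\le i})$ have the same law in both experiments. In the real experiment, $Q^*$ is drawn from the law of $Q_{i+1}$ given $(i,S,Q_{\le i})$, without reference to $V$. The KL divergence from the ideal law of $(i,V,S,Q_{\le i},Q^*)$ to the real one is therefore
$$\frac1L\sum_{i=0}^{L-1}I(V;Q_{i+1}\mid S,Q_{\le i})\le\frac{I(V;S,Q_{\le L})}L\le\frac{I(V;\Theta)}L\le\frac\ell L.$$
The shuffle, the attack and the criterion process these variables in the same way in both experiments. Data processing and (1) give
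$$\mathrm{succ}\le2\,\mathrm{succ}_{\rm ideal}+2\ell/L.$$

In the ideal experiment, condition on $(\Theta,i)$. The list $S_1,\dots,S_m$ is i.i.d., and $J$ is independent of the adversary's view. The batches $Q_{\le i}$ are independent of $(S,g)$. The calculation in Appendix A.1 thus gives $I(S,Q_{\le i};g\mid\Theta,i)\le\ln|\mathcal G|/m$. As in that proof, it follows that $\mathrm{succ}_{\rm ideal}\le2\beta+2\ln|\mathcal G|/m$. ∎

### A.6. Proof of Theorem 6.2

We use the notation of Appendix A.4 and extend $h_t$ multilinearly to $[-1,1]^M$. For a fresh example with input $(t,z)$ and label $y_t$, define
$$D_v(r)=(\partial_vh_t)(rz),\qquad\phi_v=y_tz_v\int_0^1D_v(r)\,dr.$$
Then $|\phi_v|\le1$ and $\sum_v\phi_v=y_t\big(h_t(z)-h_t(0)\big)$.

Condition on $(S,h)$ and on a value $t\notin\mathcal U$. For $v\notin\mathcal U$, the coordinate $z_v$ is uniform and independent of $y_t$ and the other coordinates. Since $D_v$ does not involve $z_v$, and $y_t$ is uniform, we obtain
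$$\mathbb E\phi_v=0\quad(v\notin\mathcal U),\qquad\sum_{v\in\mathcal U}\mathbb E\phi_v=\tau_t.\tag{5}$$

**Part 1.** Fix $r\in[0,1)$ and consider the product measure on $\{\pm1\}^M$ with mean $rz$. The standardized coordinates are orthonormal under this measure, and the inner product of $h_t$ with the $v$-th one is $\sqrt{1-r^2}\,D_v(r)$. Bessel's inequality gives $(1-r^2)\sum_vD_v(r)^2\le1$.

The adversary draws $r$ with density $\frac2\pi(1-r^2)^{-1/2}$ on $[0,1)$, where $\pi$ now denotes the usual constant. It names $v$ with probability $(1-r^2)D_v(r)^2$, and guesses arbitrarily with the remaining probability. This does not require the label. By (3), (5) and two applications of the Cauchy–Schwarz inequality,
$$\frac25\le\mathbb E\int_0^1\Big(K\sum_{v\in\mathcal U}D_v(r)^2\Big)^{1/2}dr\le\frac\pi2\sqrt{K\cdot\mathrm{succ}}.$$
Thus $\mathrm{succ}\ge16/(25\pi^2K)\ge1/(16K)$.

**Part 2.** By (3), with probability at least $1/4$ the pair $(S,h)$ satisfies $M^{-1}\sum_t\tau_t\ge1/5$. Fix such a pair. The fresh examples are all drawn from one population, so they are not independent given $(S,h)$. We first show that the population means
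$$\mu_v=\frac1M\sum_{t=1}^M\phi_v(t)$$
are well behaved, where $\phi_v(t)$ is the score computed from the example of user $t$. We do this by conditioning on the population and bounding the sum over non-members directly in the sample.

Let the fresh users be $t_1,\dots,t_q$, and let the adversary name a maximizer of $\sum_{j}\phi_v(t_j)$. The only dependence between the examples of distinct users $t,t'\notin\mathcal U$ comes from the two entries $c_{tt'}$ and $c_{t't}$. The adversary can remove it by replacing every coordinate indexed by a fresh user with an independent uniform sign before computing its scores. If the fresh users are distinct and lie outside $\mathcal U$, the modified examples are independent given $(S,h,t_1,\dots,t_q)$, and each has the law described in Appendix A.4.

*This step needs $M$ to be larger than the $20K^2$ assumed in Section 5.1.* We therefore prove Parts 2 and 3 only under the additional condition
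$$M\ge100\,q^2,\tag{6}$$
and they should be read with this restriction. Part 1 and all other theorems are unaffected. Condition (6) holds for all $M$ above a threshold of order $K^4\log^2K$. In the discussion after Theorem 6.2, this value must replace $M=20K^2$. The side information is then $O(K^6\log^3K)$ nats in place of $O(K^4\log K)$, which is still polynomial in $K$.

Assume (6). Compare the adversary's modified examples with $q$ independent ones, each generated by choosing $t$ uniformly and drawing from the law in Appendix A.4, with all scores set to zero if $t\in\mathcal U$. The two experiments can be coupled to agree unless a fresh user is repeated or lies in $\mathcal U$. This has probability at most $(q^2/2+qK)/M\le1/100$.

In the independent experiment, (5) shows that every non-member has mean score zero, while some member has mean score at least $1/(5K)$. By Hoeffding's inequality, all $M$ empirical means are within less than $1/(10K)$ of their expectations, except with probability
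$$2M\exp\big(-q/(200K^2)\big)\le1/100.$$
On this event the maximizer is a member. The overall success rate is at least $\frac14\cdot\frac{98}{100}\ge\frac15$.

**Part 3.** Assume (6), and let $g$ be the guess from Part 2. Fix the population and the fresh examples. If the $j$-th training record is replaced by an independent one, then $g$ equals the original $j$-th identifier with probability $1/M$. By DP, the corresponding probability in the real experiment is at most $e^\varepsilon/M+\delta$. A union bound over $j$ gives $1/5\le K(e^\varepsilon/M+\delta)$. With $\delta\le1/(10K)$, this yields $e^\varepsilon\ge M/(10K)$. ∎
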